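\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Linear Individualized Treatment Rules for Untested Comparisons without a Common Outcome Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trials with partially overlapping treatments often differ in outcome scale, population and adherence, so their treatment effects cannot be added. We ask when they still determine the individualized treatment rule for two treatments that were never compared. We assume that $K$ treatments are ranked by linear scores in $p$ covariates, with affinely independent coefficient vectors, and that each trial reflects only the sign of a score difference. In a connected network, the rule for a pair is identified exactly when no third treatment separates the pair. Under cube-root margin conditions, sub-Gaussian outcomes and well-conditioned scores, a convex program that uses only the separately fitted rules has regret at most $\Omega^2$, up to logarithms. Here $\Omega$ is the value of an explicit flow problem. For networks with no cut vertex, $p\ge2K$, and at least $C_0p^4K^3$ patients per trial, we prove a lower bound of order $w\Omega^2/\log^3p$ for all methods with access to the individual data, where $w$ is the smallest share of direct evidence in a tested comparison. The bounds match up to logarithms when $w$ is bounded below, as in bounded-degree networks of comparably sized trials. In this regime, errors from independent indirect comparisons do not average out. For three treatments and $p\ge6$ we obtain the minimax regret, up to a logarithm, at all sample sizes. After two trials of size $n$ against a common comparator, a head-to-head trial of size $n/p$ gives the rate of a stand-alone trial of size $n$.
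\end{abstract}

\section{Introduction}
A clinician treating major depressive disorder chooses among many treatments, but most randomized trials compare only two. An individualized treatment rule (ITR) learned from one trial \citep{qian,zhao,zhang} therefore settles only part of the decision. The rest must come from other trials, and some pairs of treatments will not have been compared in any of them.

Network meta-analysis (NMA) fills such gaps by adding effects along paths of trials \citep{lumley}. Its precision is governed by effective resistance in the network \citep{rucker}, and \citet{shen} extended it to ITRs. Addition requires effect sizes that carry over between trials on one scale. Scales can be linked when trials report several outcomes \citep{lu}, but effect sizes also change with adherence and with the responsiveness of the patients enrolled.

A second approach shares decisions. \citet{qiu} and \citet{gao} penalized disagreement between ITRs, and \citet{bian} applied this idea to trials that share a comparator but have different alternative arms. Transfer classification similarly studies populations with a common optimal classifier \citep{cai,chenfeng}. These methods need no common scale. The guarantees of \citet{bian}, however, concern the comparisons that were tested. Whether rules can be combined to decide an untested comparison, and how accurately, is left open.

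Their application shows why this matters. The EMBARC study compared sertraline with placebo, and the iSPOT-D data compare sertraline with venlafaxine. The outcomes analyzed were depression scores with 15 and 17 items. For a patient whom both fitted rules steer away from sertraline, the remaining choice is the one that neither trial tested.

In this paper we study that question for linear ITRs. We assume that the treatments are ranked by affinely independent linear scores and that trials share only the signs of their effects. We obtain three results.
\begin{enumerate}
\item In a connected network, the rule for a pair is identified if and only if no third treatment separates the pair. A design with a single common comparator identifies no untested rule, while one loop through all treatments identifies every rule.
\item Under margin, tail and conditioning assumptions, the separately fitted rules suffice to attain regret $\Omega^2$ up to logarithms, where $\Omega$ solves a flow problem. Our main result is a matching lower bound for methods that see all individual participant data (IPD). It requires $p\ge2K$ and trials of polynomial size in $p$, and it matches when direct evidence has a non-negligible share in each tested comparison.
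\item For three treatments under the same model, we find the rate at all sample sizes, up to a logarithm. The error due to the head-to-head trial does not grow with the number of covariates.
\end{enumerate}

The geometry behind the first result is parallel rigidity, the recovery of points from the directions between them \citep{whiteley,arrigoni}. The case we need is elementary, and the obstruction caused by a cut vertex is well known there. Our convex program is related to those of \citet{ozyesil} and \citet{hand} for camera locations. That literature takes the errors in the directions as given, whereas here they are part of the statistical problem. For one trial, estimating the direction is a maximum score problem \citep{manski,kim}, whose minimax rate $(p/n)^{1/3}$ was found by \citet{mukherjee} for binary responses. To our knowledge, the use of rigidity for indirect treatment comparisons, the flow formula and the network lower bound are new.

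Section~\ref{sec:m} gives the model and the method, and Section~\ref{sec:t} states the results. Section~\ref{sec:a} applies them to three designs, and Section~\ref{sec:d} discusses limitations. Conditions and proofs are in Appendices A and B.

\section{Methods}\label{sec:m}
\subsection{Notation and Objective}
There are $K\ge3$ treatments. They are the vertices of a connected simple graph $G$ whose edge set $E$ lists the trials. Each edge is given an orientation $e=(e^-,e^+)$. For $h=(h_1,\dots,h_K)$ write $\nabla_eh=h_{e^+}-h_{e^-}$. A treatment $m\notin\{k,l\}$ \emph{separates} $k$ and $l$ if it lies on every path between them. A \emph{cut vertex} is a treatment that separates some pair.

The trials are independent. Trial $e$ has $n_e\ge1$ i.i.d.\ observations of $(X,T,R)$, and $N=\sum_en_e$. The covariates $X\in\R^p$ have law $P_e$. The assignment $T\in\{-1,1\}$ is a fair coin independent of $X$, with $T=1$ denoting $e^+$. Larger outcomes $R$ are better. The function $\tau_e(x)=\E(TR\mid X=x)$ is half the conditional treatment effect. We set $\sign(0)=1$.

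The trials are linked only through unknown score vectors $\beta_1,\dots,\beta_K\in\R^p$:
\begin{equation}\label{eq:model}
\tau_e(x)\sign(u_e^\top x)\ge0,\qquad u_e=\nabla_e\beta/\|\nabla_e\beta\|.
\end{equation}
The populations, main effects and magnitudes $|\tau_e(x)|$ may differ between trials, and no smoothness is assumed. For example, \eqref{eq:model} is unaffected if each trial's effect is multiplied by its own unknown positive function of $x$. The scores need not be postulated: Proposition~\ref{prop} derives them from transitivity of nondegenerate linear pairwise rules.

For any pair $k\ne l$, tested or not, let $u_{kl}=(\beta_l-\beta_k)/\|\beta_l-\beta_k\|$. We must choose between $k$ and $l$ in a target population $(P_0,\tau_0)$ that satisfies \eqref{eq:model} with direction $u_{kl}$ and supplies no data. The regret of a rule $d:\R^p\to\{-1,1\}$ is
\[
\mathcal R(d)=\E_{P_0}\bigl[|\tau_0(X)|\,\one\{d(X)\tau_0(X)<0\}\bigr],
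\]
which is half its loss in value.

Appendix A states Conditions (C1)--(C4), which involve one constant $\Lambda$. They are the sign model \eqref{eq:model}, the usual margin conditions for cube-root rates, sub-Gaussian outcomes, and a quantitative form of affine independence. Let $\mathcal M_{kl}=\inf_{\widehat d}\sup\E\,\mathcal R(\widehat d)$ be the minimax regret under these conditions. The infimum covers all procedures based on the IPD of all trials, including those that return nonlinear rules.

\subsection{Integrative Learning}
A trial reveals the direction of $\nabla_e\beta$ but not its length. Around any loop, however, the vectors $\pm\nabla_e\beta$ sum to zero, and this constrains their relative lengths. Algorithm~\ref{alg} looks for lengths that close all loops, allowing trial $e$ an error proportional to
\[
\eps_e=(p/n_e)^{1/3}.
\]

\begin{algorithm}[h]
\caption{Integration of fitted rules}\label{alg}
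\textbf{(i)} In each trial, let $\widehat u_e$ maximize $\sum_iT_iR_i\sign(v^\top X_i)$ over unit vectors $v$.

\textbf{(ii)} With $\lambda=(\log N)^{1/3}$, minimize $\kappa$ over $\kappa$, $(\gamma_e)_{e\in E}$ and $h_1=0,h_2,\dots,h_K\in\R^p$, subject to
\[
1\le\gamma_e\le\kappa,\qquad\|\nabla_eh-\gamma_e\widehat u_e\|\le\kappa\lambda\eps_e\qquad(e\in E).
\]
Call the minimizing configuration $\widehat\beta$.

\textbf{(iii)} Between $k$ and $l$, use $\widehat d_{kl}(x)=\sign\{(\widehat\beta_l-\widehat\beta_k)^\top x\}$, replacing a zero difference by any unit vector. Among all treatments, use $\argmax_m\widehat\beta_m^\top x$.
\end{algorithm}

Step (ii) is a second-order cone program with no tuning parameter. Its only inputs are the fitted rules and the sample sizes.

\section{Theoretical Results}\label{sec:t}
Throughout, $c$ and $C$ are positive constants that depend only on $\Lambda$, and $\Lambda_0$ and $C_0$ are sufficiently large absolute constants. We begin with identification.

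\begin{theorem}\label{thm:id}
Assume (C1) and (C2), and let the scores range over affinely independent configurations. Then $u_{kl}$ is determined by the distribution of the trial data if and only if no third treatment separates $k$ and $l$. The rule $\argmax_m\beta_m^\top x$ is determined if and only if $G$ has no cut vertex.
\end{theorem}

Heterogeneity of effects makes this possible. For a single patient, the signs on a loop can leave two treatments unordered. Across patients, the linear boundaries fix the relative lengths of the edges.

To quantify the error, call $f\in\R^E$ a \emph{unit flow} from $k$ to $l$ if $\sum_ef_e\nabla_eh=h_l-h_k$ for all $h\in\R^K$. The flow \emph{avoids} $m$ if it vanishes on all edges at $m$. Define
\begin{equation}\label{eq:omega}
\Omega_{kl}=\min_{f,\,(f^m)}\ \sum_{e\in E}\eps_e\Bigl\{f_e^2+\sum_{m\ne k,l}(f^m_e-f_e)^2\Bigr\}^{1/2},
\end{equation}
where $f$ and all $f^m$ are unit flows from $k$ to $l$, and $f^m$ avoids $m$. Thus $f$ is a main route for the evidence, and $f^m$ is a diversion around treatment $m$. The value is infinite exactly when some treatment separates the pair. Put $\Omega_*=\max_{k\ne l}\Omega_{kl}$.

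\begin{theorem}\label{thm:up}
Under (C1)--(C4), for every connected network, all sample sizes and every pair $k\ne l$,
\[
\E\,\mathcal R(\widehat d_{kl})\le C\,\Omega_{kl}^2(\log N)^{2/3}.
\]
\end{theorem}

\begin{corollary}\label{cor:all}
Assume (C1)--(C4) and that $G$ has no cut vertex. In a target population with $X\sim\mathcal N(0,I_p)$, let the mean outcomes $Q_1(x),\dots,Q_K(x)$ be ordered as the scores, with $|Q_k(x)-Q_l(x)|\le\Lambda|(\beta_k-\beta_l)^\top x|$. Then the expected value of $\argmax_m\widehat\beta_m^\top x$ is within $C\Omega_*^2(\log N)^{13/6}$ of the optimal value.
\end{corollary}

Algorithm~\ref{alg} discards the IPD, and its analysis lets the errors of independent trials add in the worst possible way. One might expect a joint analysis to do much better. The next theorem limits how much better it can do.

Give edge $e$ the resistance $\eps_e^2$, and let $r_e^2$ be the effective resistance between its endpoints. Set
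\[
w_e=r_e^2/\eps_e^2\in(0,1],\qquad w=\min_ew_e.
\]
In NMA, $w_e$ is the share of direct evidence for comparison $e$ \citep{konig}, here computed with variances $\eps_e^2$.

\begin{theorem}\label{thm:low}
Suppose that $G$ has no cut vertex, $\Lambda\ge\Lambda_0$, $p\ge2K$, and $n_e\ge C_0p^4K^3$ for all $e$. Then, for every pair $k\ne l$,
\[
\frac{c\,w\,\Omega_{kl}^2}{(\log p)^3}\le\mathcal M_{kl}\le C\,\Omega_{kl}^2(\log N)^{2/3}.
\]
The lower bound holds even if the covariates and errors are known to be standard normal in every trial.
\end{theorem}

For either endpoint $m$ of $e$, merging all other vertices shows that $w_e\ge n_e^{2/3}/\sum_{e'\ni m}n_{e'}^{2/3}$. Hence $w$ is bounded below if the trials have comparable sizes and each contains a treatment that appears in boundedly many trials. Hubs such as placebo may have any degree. For these networks, under the conditions of Theorem~\ref{thm:low}, the minimax regret is $\Omega_{kl}^2$ up to logarithms, and the fitted rules are as useful as the IPD in the worst case.

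The proof moves the boundaries of all trials at once, each by nearly its own estimation error. Such a coordinated move would normally be detected by pooling the trials. We first make the boundaries slightly random. We then produce each move by an oscillation in the effect whose phase is tied to the unknown boundary, so that the evidence cannot be pooled.

When a trial has a small share of direct evidence, refitting it with the help of other trials can improve the rate. For three treatments we determine this gain.

\begin{theorem}\label{thm:three}
Let $K=3$, $p\ge6$ and $\Lambda\ge\Lambda_0$. Let $n=\min(n_{12},n_{23})\ge1$ and $n_{13}\ge0$, where $n_{13}=0$ means that this trial is absent. Put
\[
\Psi=\min\Bigl\{1,\ \Bigl(\frac p{n+n_{13}}\Bigr)^{2/3}+\Bigl(\frac1{1+n_{13}}\Bigr)^{2/3}\Bigr\}.
\]
Then $c\Psi\le\mathcal M_{13}\le C\Psi(\log N)^{2/3}$.
\end{theorem}

\section{Applications to Trial Designs}\label{sec:a}
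\emph{One common comparator.} The comparator separates every untested pair, so Theorem~\ref{thm:id} shows that no untested rule is identified. The design analyzed by \citet{bian} has this form. Theorem~\ref{thm:three} gives the cost of completing it. A third trial of size $n/p$ yields regret $(p/n)^{2/3}$ up to a logarithm, a rate that would require $n$ patients if that trial were analyzed alone.

\emph{Two comparators, and a single loop.} These designs have no cut vertex, but their rates are very different.

\begin{corollary}\label{cor:ex}
Let all trials have size $n$, and assume the conditions of Theorem~\ref{thm:low}. The following rates hold up to the logarithmic factors in that theorem.
\begin{enumerate}
\item[(a)] If $K\ge4$ and the trials compare each of $3,\dots,K$ with each of $1$ and $2$, then $\mathcal M_{kl}$ is of order $(p/n)^{2/3}$ for every pair.
\item[(b)] If $G$ is a cycle and $k,l$ are at distance $\ell\ge2$, then $\mathcal M_{kl}$ is of order $K^2\ell\,(p/n)^{2/3}$.
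\end{enumerate}
\end{corollary}

In (a), only $2K-4$ trials give every pair the rate of a direct trial. There are also $K-2$ independent routes between the two comparators. Classical NMA would divide the variance of that comparison by $K-2$, whereas here the extra routes gain at most a power of $\log p$.

\section{Discussion}\label{sec:d}
In the linear sign model, a common outcome scale can be replaced by a feature of the design: no single treatment may be indispensable for connecting two others. Loops, which NMA uses to check consistency, here supply the missing relative scales.

The results have limits. For general dense or very unbalanced networks, the two bounds in Theorem~\ref{thm:low} differ by the factor $w$, and we have not closed this gap. The sample size condition for that lower bound is far above the size of most trials, although Theorems~\ref{thm:id}, \ref{thm:up} and \ref{thm:three} do not need it. Step (i) of the algorithm is computationally hard in general. It can be replaced by any estimator with the accuracy of Lemma~\ref{lem:erm}. We have not studied the method numerically.

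The optimal rules must also be linear in the chosen features, and affine independence forces $K\le p+1$. This excludes the collinear case in which two different comparisons have the same optimal rule. That case is the one favored by the fusion penalty of \citet{bian}, so the two approaches are complementary. A method that adapts between them would be useful.

\appendix
\section*{Appendix A: Conditions}
Fix $\Lambda\ge1$. Conditions (C1) and (C2) apply to $(P,\tau,u)=(P_e,\tau_e,u_e)$ for each trial, and to $(P_0,\tau_0,u_{kl})$ for the target. Outcomes are integrable. For a unit vector $v$, let $D_v=\{x:\sign(v^\top x)\ne\sign(u^\top x)\}$.
\begin{enumerate}
\item[(C1)] $\tau(x)\sign(u^\top x)\ge0$ for $P$-almost every $x$.
\item[(C2)] For all unit vectors $v$, $P(D_v)\le\Lambda\|v-u\|$ and
\[
\Lambda^{-1}\|v-u\|^2\le\E_P\{|\tau(X)|\one_{D_v}(X)\}\le\Lambda\|v-u\|^2.
\]
\item[(C3)] In each trial, $\E\{\exp(R^2/\Lambda^2)\mid X\}\le2$ almost surely.
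\item[(C4)] $\Lambda^{-1}\|\alpha\|\le\|\sum_m\alpha_m\beta_m\|\le\Lambda\|\alpha\|$ whenever $\sum_m\alpha_m=0$.
\end{enumerate}
Conditions like (C2) are used by \citet{mukherjee}. The next statement is a simple relative of the representation theorem of \citet{gilboa}.

\begin{proposition}\label{prop}
Let $u_{kl}=-u_{lk}$ be unit vectors, with $u_{12},\dots,u_{1K}$ linearly independent. Suppose that for all distinct $k,l,m$, no two of $u_{kl},u_{lm},u_{mk}$ are parallel, and no $x$ has a positive inner product with all three. Then there are affinely independent scores such that each $u_{kl}$ is a positive multiple of $\beta_l-\beta_k$.
\end{proposition}
\begin{proof}
By Gordan's theorem, a nontrivial nonnegative combination of each such triple vanishes. All three coefficients are positive, since no two vectors are parallel. Put $\beta_1=0$ and $\beta_2=u_{12}$. For $l\ge3$, take the positive multiple $\beta_l$ of $u_{1l}$ for which $\beta_l-\beta_2$ points along $u_{2l}$. For $3\le k<l$, the triple $1,k,l$ shows that $u_{kl}$ is a positive multiple of $\beta_l-\theta\beta_k$ for some $\theta$. The triple $2,k,l$ places it in the span of $\beta_k-\beta_2$ and $\beta_l-\beta_2$. Linear independence gives $\theta=1$.
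\end{proof}

\section*{Appendix B: Proofs}
\subsection*{B.1 Identification and stability}
For affinely independent scores, define a linear map $J:\R^p\to\R^K$ as follows. Project orthogonally onto the span of the score differences, write the result as $\sum_m\alpha_m\beta_m$ with $\sum_m\alpha_m=0$, and return $\alpha$. Under (C4), $\|J\|\le\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
By (C1) and (C2), $u_e$ is the unique unit vector maximizing $\E\{TR\sign(v^\top X)\}$ in trial $e$. The conditions on the trials involve $\beta$ only through these vectors. So another configuration $\beta'$ is compatible with the data exactly when $\nabla_e\beta'=a_e\nabla_e\beta$ with all $a_e>0$.

Suppose no treatment separates $k$ and $l$. Summing along a path shows that $\beta_l'-\beta_k'$ lies in the span of the score differences. A path avoiding $m\notin\{k,l\}$ shows that coordinate $m$ of $J(\beta'_l-\beta'_k)$ is zero. Coordinate $l$ equals $a_e>0$ for the last edge $e$ of any path. Hence $\beta_l'-\beta_k'$ is a positive multiple of $\beta_l-\beta_k$. If there is no cut vertex, this holds for all pairs and determines the best treatment.

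Suppose $m$ separates $k$ and $l$. For every $j$ in the component of $G-m$ that contains $l$, replace $\beta_j$ by $\beta_m+2(\beta_j-\beta_m)$. This preserves affine independence and every $u_e$, but changes $u_{kl}$. By affine independence, there is an $x$ at which $(\beta_j-\beta_m)^\top x$ equals $3$ for $j=k$, $2$ for $j=l$, and $-1$ for all other $j\ne m$. Near this $x$, the best treatment changes from $k$ to $l$.
\end{proof}

We record two bounds on \eqref{eq:omega}. Let $\operatorname{dist}$ be the path metric with edge lengths $\eps_e$, and let $\bar\eps=\max_e\eps_e$. Taking $h_m=\operatorname{dist}(k,m)$ in the definition of a flow gives, for an optimal $f$,
\begin{equation}\label{eq:dist}
\operatorname{dist}(k,l)\le\sum_e\eps_e|f_e|\le\Omega_{kl}.
\end{equation}
Next suppose that $k$ and $l$ lie on a cycle with $j$ edges. Let $f$ follow one arc. Let $f^m$ follow the other arc if $m$ lies on the first, and put $f^m=f$ otherwise. Then
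\begin{equation}\label{eq:cycle}
\Omega_{kl}\le j^{3/2}\bar\eps.
\end{equation}
If there is no cut vertex, every pair lies on a cycle by Menger's theorem, so $\Omega_*\le K^{3/2}\bar\eps$.

\begin{lemma}\label{lem:stab}
Assume (C4), and let $\nabla_eh=a_e\nabla_e\beta+\eta_e$ with $a_e\in\R$ and $\|\eta_e\|\le\eps_e$ for all $e$. For each pair $k\ne l$ there is $a_{kl}\in\{a_e:e\in E\}$ with
\[
\|h_l-h_k-a_{kl}(\beta_l-\beta_k)\|\le6\Lambda^2\Omega_{kl}.
\]
Moreover, $\|h_m-h_1-a_{12}(\beta_m-\beta_1)\|\le C\Omega_*$ for all $m$.
\end{lemma}
\begin{proof}
We may assume $\Omega_{kl}<\infty$. For a unit flow $\varphi$ from $k$ to $l$, put
\[
\eta(\varphi)=\sum_e\varphi_e\eta_e,\qquad\alpha_m(\varphi)=\sum_{e^+=m}\varphi_ea_e-\sum_{e^-=m}\varphi_ea_e.
\]
Then $\sum_m\alpha_m(\varphi)=0$ and $h_l-h_k=\sum_m\alpha_m(\varphi)\beta_m+\eta(\varphi)$. So any two unit flows satisfy
\begin{equation}\label{eq:two}
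\alpha(\varphi)-\alpha(\varphi')=J\{\eta(\varphi')-\eta(\varphi)\}.
\end{equation}
Take optimal flows in \eqref{eq:omega}. Since $\alpha_m(f^m)=0$, \eqref{eq:two} and the Cauchy--Schwarz inequality give
\[
\sum_{m\ne k,l}|\alpha_m(f)|\le\sum_e\sum_{m\ne k,l}|f_e^m-f_e|\,|(J\eta_e)_m|\le\Lambda\Omega_{kl}.
\]
Let $\varphi$ follow a shortest path, and set $a_{kl}=\alpha_l(\varphi)$, which is $a_e$ for its last edge. By \eqref{eq:dist}, both $\eta(f)$ and $\eta(\varphi)$ have norm at most $\Omega_{kl}$. Hence $|\alpha_l(f)-a_{kl}|\le2\Lambda\Omega_{kl}$. The first claim follows from
\[
h_l-h_k=\sum_{m\ne k}\alpha_m(f)(\beta_m-\beta_k)+\eta(f),\qquad\|\beta_m-\beta_k\|\le\sqrt2\Lambda.
\]
For $m\ge3$, applying the first claim around the triple $1,2,m$ gives
\[
\|a_{12}(\beta_2-\beta_1)+a_{2m}(\beta_m-\beta_2)-a_{1m}(\beta_m-\beta_1)\|\le18\Lambda^2\Omega_*.
\]
The coefficient of $\beta_1$ is $a_{1m}-a_{12}$, so $|a_{1m}-a_{12}|\le18\Lambda^3\Omega_*$. This proves the second claim.
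\end{proof}

The next lemma shows that Lemma~\ref{lem:stab} is sharp. Let $\iota_1,\dots,\iota_K$ be the coordinate vectors of $\R^K$, and put $b_e=\nabla_e\iota$.

\begin{lemma}\label{lem:dual}
If $G$ has no cut vertex, there are $h_1,\dots,h_K\in\R^K$ such that $\nabla_eh=a_eb_e+\eta_e$ with $\eta_e\perp b_e$ and $\|\eta_e\|\le\eps_e$, and
\[
(\iota_k+\iota_l)^\top(h_l-h_k)\ge(2/3)^{1/2}\Omega_{kl},\qquad\max_m\|h_m\|\le C\Omega_*.
\]
Here $C$ is absolute.
\end{lemma}
\begin{proof}
Let $\Pi_e$ be the projection onto $b_e^\perp$. Maximize $\Phi(h)=(\iota_k+\iota_l)^\top(h_l-h_k)$ subject to $\max_e\|\Pi_e\nabla_eh\|/\eps_e\le1$. Translating $h$ or adding a multiple of $\iota$ changes neither the objective nor the constraint. By Lemma~\ref{lem:stab} with $\beta=\iota$ and $\Lambda=1$, we may therefore restrict to $\max_m\|h_m\|\le C\Omega_*$. So the maximum $S$ is attained there.

By the Hahn--Banach theorem, there are $y_e\perp b_e$ with
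\[
\Phi(h)=\sum_ey_e^\top\nabla_eh\quad\text{for all }h,\qquad\sum_e\eps_e\|y_e\|=S.
\]
Read this identity one coordinate at a time. The vector $y^m=(y_{e,m})_{e\in E}$ is a unit flow from $k$ to $l$ if $m\in\{k,l\}$. Otherwise it has zero net inflow at every vertex.

Since $y_e\perp b_e$, we can define $f_e=y_{e,e^+}=y_{e,e^-}$. On the edges at $m$, $f$ agrees with $y^m$. Its net inflow is therefore $1$ at $l$, $-1$ at $k$, and $0$ elsewhere. Thus $f$ is a unit flow, and for $m\ne k,l$, $f^m=f-y^m$ is a unit flow avoiding $m$. Finally,
\[
f_e^2+\sum_{m\ne k,l}y_{e,m}^2\le\tfrac32\|y_e\|^2,
\]
so $\Omega_{kl}\le(3/2)^{1/2}S$.
\end{proof}

\subsection*{B.2 Upper bounds}
The following maximum score bound is standard in form. We prove the version that we need.

\begin{lemma}\label{lem:erm}
Consider a trial of size $n$ that satisfies (C1)--(C3) with direction $u$, and let $N\ge\max(n,2)$. Let $\mathcal U$ be a $j$-dimensional subspace that contains a unit vector $v_0$ with $\|v_0-u\|\le\theta_0$. If $\widehat v$ maximizes $\sum_iT_iR_i\sign(v^\top X_i)$ over unit vectors in $\mathcal U$, then with probability at least $1-N^{-5}$,
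\[
\|\widehat v-u\|\le C\{\theta_0+(j\log N/n)^{1/3}\}.
\]
\end{lemma}
\begin{proof}
Put $\alpha=j\log N/n$. We may assume $\alpha\le1$. The vector $\widehat v$ minimizes
\[
\Delta_n(v)=n^{-1}\sum_iT_iR_i\sign(u^\top X_i)\one_{D_v}(X_i),
\]
whose mean is $\Delta(v)=\E\{|\tau(X)|\one_{D_v}(X)\}$.

We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl}. For a class of sets with at most $S$ traces on any $2n$ points, with probability at least $1-2\delta$, all its members $A$ satisfy
\[
|P_nA-PA|\le2\{\max(P_nA,PA)\log(4S/\delta)/n\}^{1/2}.
\]
The sets $D_v\cap\{|\tau|>s\}$, for $v\in\mathcal U$ and $s\in\R$, have $S\le(2n+1)^{j+1}$. Their deviations are therefore at most $C[\{P(D_v)\alpha\}^{1/2}+\alpha]$. By (C3), $|\tau|\le\Lambda$, so integration over $s$ gives the same bound for $(P_n-P)(|\tau|\one_{D_v})$.

Given the covariates, the variables $T_iR_i-\tau(X_i)$ are independent, centered and sub-Gaussian. A union bound over the traces of $D_v$ bounds their contribution to $\Delta_n(v)$ by $C\{P_n(D_v)\alpha\}^{1/2}$. Thus, with the stated probability and for all $v$,
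\[
|\Delta_n(v)-\Delta(v)|\le C\{(\|v-u\|\alpha)^{1/2}+\alpha\}.
\]
Let $\theta=\|\widehat v-u\|$. The inequality $\Delta_n(\widehat v)\le\Delta_n(v_0)$ and (C2) give $\theta^2\le C[\theta_0^2+\{(\theta+\theta_0)\alpha\}^{1/2}+\alpha]$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
By Lemma~\ref{lem:erm}, with probability at least $1-N^{-4}$, we have $\|\widehat u_e-u_e\|\le C\lambda\eps_e$ for all $e$. On this event, $h_m=\Lambda(\beta_m-\beta_1)$ and $\gamma_e=\Lambda\|\nabla_e\beta\|$ are feasible with $\kappa=C$. The solution therefore satisfies
\[
\nabla_e\widehat\beta=a_e\nabla_e\beta+\eta_e,\qquad a_e=\widehat\gamma_e/\|\nabla_e\beta\|\ge c,\qquad\|\eta_e\|\le C\lambda\eps_e.
\]
Apply Lemma~\ref{lem:stab} to $\widehat\beta/(C\lambda)$. The unit vector defining $\widehat d_{kl}$ is within $C\lambda\Omega_{kl}$ of $u_{kl}$, so (C2) bounds the regret by $C\lambda^2\Omega_{kl}^2$. Off the event, the regret is at most $4\Lambda$. This contribution is absorbed because $\Omega_{kl}\ge N^{-1/3}$ by \eqref{eq:dist}.
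\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
On the same event, Lemma~\ref{lem:stab} gives $\widehat\beta_m=a(\beta_m-\beta_1+\zeta_m)$ with $a>0$ and $\|\zeta_m\|\le\theta=C\lambda\Omega_*$. Let $J_m$ be row $m$ of $J$, and put $\xi_m=J_m^\top X/\|J_m\|$ and $b=C(\log N)^{1/2}$. Except for a set of $X$ of probability $N^{-4}$, all $m$ satisfy $|\zeta_m^\top X|\le b\theta$ and $\xi_m\le b$. The loss is then at most $2\Lambda b\theta$, and it is zero unless the top score leads by at most $2b\theta$.

We have $J_m^\top(\beta_m-\beta_j)=1$ for all $j\ne m$. Given the component of $X$ orthogonal to $J_m$, the lead of $m$ thus equals $(\xi_m-x_0)/\|J_m\|$ for some $x_0$. The normal hazard rate is at most $1+b$ on $(-\infty,b]$. Hence
\[
\Pr(m\text{ leads by at most }2b\theta,\ \xi_m\le b)\le2\Lambda b\theta(1+b)\Pr(m\text{ leads}).
\]
Summing over $m$ bounds the loss by $Cb^3\theta^2$. By the Cauchy--Schwarz inequality, the exceptional events add at most $CbN^{-2}$.
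\end{proof}

\subsection*{B.3 Proof of Theorem~\ref{thm:low}}
Only the lower bound remains. Let $\psi(y)=\max\{-1,\min(1,y)\}$. All lower bounds use $X\sim\mathcal N(0,I_p)$ and $R=T\tau_e(X)+\xi$, with $\xi$ an independent standard normal. Then $Y=TR$ is $\mathcal N(\tau_e(X),1)$ given $X$, and $T$ can be discarded. The target has the same covariate law and $\tau_0(x)=\psi(u_{kl}^\top x)$. Write $\mathcal R_u$ for its regret when $u_{kl}=u$.

We need two facts about this setting. Suppose unit vectors $u,v$ make an angle $\alpha$. Then $D_v$ has probability $\alpha/\pi$. On $D_v$, in polar coordinates in their plane, $|u^\top X|=\varrho\sin\phi$ and $|v^\top X|=\varrho\sin(\alpha-\phi)$ with $0<\phi<\alpha$. Both are at most $\varrho\alpha$, and both are at least $\varrho\sin(\alpha/4)$ on the middle half of this range. First, it follows that (C1)--(C3) hold with $\Lambda_0$ whenever $\tau(x)$ lies between $\psi(u^\top x)/6$ and $6\psi(u^\top x)$. Second, every rule $d$ satisfies
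\begin{equation}\label{eq:sep}
\mathcal R_u(d)+\mathcal R_v(d)\ge c\|u-v\|^2.
\end{equation}

We construct two priors whose values of $u_{kl}$ are separated but whose data distributions are close. This is the method of fuzzy hypotheses \citep{tsybakov}, which \citet{lepski} used to show that some nonsmooth functionals are almost as hard to estimate as a whole function. Step 4 uses the near-orthogonality of periodic ridge functions, familiar from hardness results in learning \citep{shamir}.

\paragraph{Step 1: random scores.}
The sample size condition says that $\bar\eps\le c_0/(pK)$, where $c_0=C_0^{-1/3}$ is as small as we wish. Let $q=p-K\ge p/2$, and split $X=(U,V)\in\R^K\times\R^q$. For a large absolute constant $B_0$, set
\[
B=B_0(\log p)^{1/2},\qquad\sigma=\frac1{40B},\qquad\delta_e=\frac{\sigma r_e}B,\qquad\rho=\frac\sigma{4B^2}.
\]
Multiply the configuration of Lemma~\ref{lem:dual} by $\rho\sqrt w$, and keep the notation $h,a_e,\eta_e$. Since $\Omega_*\le K^{3/2}\bar\eps\le c_0/\sqrt K$, for small $c_0$ we have
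\begin{equation}\label{eq:h}
\|h_m\|\le\frac{\rho\sqrt w}{4\sqrt K},\qquad\max\{|a_e|\eps_e,\|\eta_e\|\}\le\rho r_e=\frac{\delta_e}{4B}.
\end{equation}

Let $L=\sum_e\eps_e^{-2}b_eb_e^\top$ be the weighted Laplacian, so that $r_e^2=b_e^\top L^+b_e$. The unit vectors $v_e=(L^+)^{1/2}b_e/r_e$ satisfy
\begin{equation}\label{eq:frame}
\sum_ew_ev_ev_e^\top=I\ \text{ on }\one^\perp,\qquad\sum_ew_e=K-1.
\end{equation}
Let $\Gamma$ be standard Gaussian on the space of $K\times q$ matrices with columns in $\one^\perp$, equipped with the Frobenius norm. Let $Z=\sigma q^{-1/2}(L^+)^{1/2}\Gamma$ have rows $Z_m$. Then
\begin{equation}\label{eq:Z}
\nabla_eZ=\sigma r_eq^{-1/2}\,\Gamma^\top v_e,\qquad\sum_e\eps_e^{-2}\|\nabla_eZ\|^2=\sigma^2\|\Gamma\|^2/q.
\end{equation}
Under hypothesis $j\in\{0,1\}$, the scores are
\[
\beta_m=(\iota_m+jh_m,\ Z_m).
\]

Let $\mathcal Z$ be the event that $\|\nabla_eZ\|\le\eps_e/(4B)$ for all $e$. Its complement has probability at most $p^2\Pr(\chi_q^2>100q)\le p^2\exp(-12p)$. On $\mathcal Z$, the matrices with rows $h_m$ and $Z_m-Z_1$ each have Frobenius norm at most $1/4$. So (C4) holds with lower and upper constants $1/2$ and $3/2$.

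The inner product of $u_{kl}$ with the unit vector $(\iota_k+\iota_l,0)/\sqrt2$ is zero under $j=0$. Under $j=1$ and on $\mathcal Z$, Lemma~\ref{lem:dual} shows that it is at least
\begin{equation}\label{eq:theta}
\theta=\rho\sqrt w\,\Omega_{kl}/4.
\end{equation}

\paragraph{Step 2: treatment effects.}
In trial $e$, write
\[
t=b_e^\top U,\qquad s=a_et+\eta_e^\top U,\qquad z=(\nabla_eZ)^\top V,\qquad I_e=\one\{|t|\le\eps_e\}.
\]
The score difference under hypothesis $j$ is $y=t+z+js$. Define
\[
g_e=sI_e\cos\Bigl(\frac{t+z+s}{\delta_e}\Bigr),\qquad\mu_e^j=\psi(t)+zI_e+jg_e.
\]
Let $\tau_e^j$ be the point nearest to $\mu_e^j$ in the interval with endpoints $\psi(y)/2$ and $2\psi(y)$. On $\mathcal Z$, these effects satisfy (C1)--(C3). Our two priors use them, with $Z$ conditioned on $\mathcal Z$.

We show that $\tau_e^j$ may be replaced by $\mu_e^j$. Fix $Z\in\mathcal Z$, let $M=\max(1,|t|/\eps_e)$, and suppose that
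\begin{equation}\label{eq:good}
|z|\le M\eps_e/4,\qquad|\eta_e^\top U|\le M\delta_e/4.
\end{equation}
Then $|s|\le M\delta_e/2\le M\eps_e/4$ by \eqref{eq:h}. If $I_e=1$, we have $|y|\le1$ and
\[
|\mu_e^j-y|=j|s|\{1-\cos(y/\delta_e)\}\le|s||y|/\delta_e\le|y|/2.
\]
If $I_e=0$, we have $\mu_e^j=\psi(t)$ and $|y-t|\le|t|/2$. In both cases $\tau_e^j=\mu_e^j$.

The variables $t$, $z$ and $\eta_e^\top U$ are independent normals. Given $t$, \eqref{eq:good} fails with probability at most $4\exp(-B^2M^2/2)$. Also, $|\tau_e^j-\mu_e^j|\le2(|t|+|z|+|s|)$ has conditional fourth moment at most $CM^4\eps_e^4$. The Cauchy--Schwarz inequality and integration over $t$ give
\[
\E(\tau_e^j-\mu_e^j)^2\le C\eps_e^3\exp(-B^2/8).
\]
Since $n_e\eps_e^3=p$, the Kullback--Leibler divergence caused by the replacement, summed over all patients, is at most $Cp^3\exp(-B^2/8)$.

Let $\mathbb Q_j$ be the law of the data with means $\mu_e^j$ and unconditioned $Z$. For large $B_0$, Pinsker's inequality shows that $\mathbb Q_j$ is within $1/8$ in total variation of the law under prior $j$. It remains to prove $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$. We will use the following consequences of \eqref{eq:h}:
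\begin{equation}\label{eq:mom}
\E I_e\le\eps_e,\qquad n_e\E(s^2I_e)\le pw_e,\qquad n_e\E\{s^4\exp(s^2)I_e\}\le Cpw_e\bar\eps^2.
\end{equation}

We also need a bound on
\[
F_e(\Gamma)=\exp\{-\|\nabla_eZ\|^2/(2\delta_e^2)\}=\exp\{-B^2\|\Gamma^\top v_e\|^2/(2q)\}.
\]
With $\gamma=\exp(-49)$, Chernoff's bound gives $\Pr(\chi_q^2\le\gamma q)\le\exp(-12p)$. For large $B_0$, therefore,
\begin{equation}\label{eq:F}
\E\exp(pF_e)\le\exp(-11p)+\exp\bigl(p^{1-\gamma B_0^2/2}\bigr)\le1+p^{-10}.
\end{equation}
In particular, $\E F_e\le p^{-11}$.

\paragraph{Step 3: removing the linear term.}
Stack the responses of all $N$ patients. Given all the covariates,
\[
Y-\psi(t)=A\Gamma+jg(\Gamma)+\xi,\qquad\xi\sim\mathcal N(0,I_N),
\]
where the linear map $A$ sends $\Gamma$ to the vector with entries $zI_e$.

Let $S_e=\sum_iI_{e,i}V_iV_i^\top$, summed over trial $e$. Let $\mathcal E$ be the event that $\|S_e\|\le2n_e\eps_e=2p\eps_e^{-2}$ for all $e$. We have $\|\E S_e\|\le n_e\eps_e$ and $\E\|S_e-\E S_e\|_F^2\le n_e\eps_ep^2$. So $\Pr(\mathcal E^c)\le K^2p\bar\eps^2\le c_0^2$. On $\mathcal E$, \eqref{eq:Z} gives $\|A\|^2\le4\sigma^2\le1/2$.

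On $\mathcal E$ we can therefore split the noise as $\xi=A\widetilde\Gamma+\Sigma^{1/2}\xi'$. Here $\Sigma=I_N-AA^\top$, and $\widetilde\Gamma$ and $\xi'$ are independent standard Gaussians. Reveal $W=\Gamma+\widetilde\Gamma$ to the statistician, which can only increase total variation. Given $W$ and the covariates, the data are equivalent to
\[
\Sigma^{-1/2}\{Y-\psi(t)-AW\}=j\Sigma^{-1/2}g(\Gamma)+\xi'.
\]
Since $(1-x)^{-1/2}-1\le\sqrt x$ on $[0,1/2]$, we have $\|\Sigma^{-1/2}g-g\|\le\|A^\top g\|$. Replacing $\Sigma^{-1/2}g$ by $g$ thus costs at most $\E\|A^\top g\|$ in total variation.

After this replacement, we compare a standard normal vector with a normal location mixture. Their chi-squared divergence is the conditional mean of $\exp\langle g(\Gamma),g(\Gamma')\rangle-1$, where $\Gamma$ and $\Gamma'$ are independent draws from the law of $\Gamma$ given $W$. This conditional mean is nonnegative for all covariate values, so we may drop the restriction to $\mathcal E$ when averaging it. Hence
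\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le c_0^2+\E\|A^\top g\|+\bigl\{\E\exp\langle g(\Gamma),g(\Gamma')\rangle-1\bigr\}^{1/2}.
\end{equation}

To bound the middle term, put $H_e=\sum_ig_e(X_i)V_i$. By \eqref{eq:Z} and the Cauchy--Schwarz inequality,
\[
\|A^\top g\|^2\le\frac{\sigma^2}q\sum_e\eps_e^2\|H_e\|^2.
\]
For fixed $\phi$ and $\omega$, the vector $\E\{V\cos(\phi+\omega^\top V)\}$ equals $-\omega\sin(\phi)\exp(-\|\omega\|^2/2)$, whose norm is at most $\exp(-\|\omega\|^2/4)$. Apply this given $U$, with $\omega=\nabla_eZ/\delta_e$. By \eqref{eq:mom},
\begin{align*}
\E(\|H_e\|^2\mid\Gamma)&\le n_eq\,\E(s^2I_e)+n_e^2\{\E(|s|I_e)\}^2F_e(\Gamma)\\
&\le pqw_e+p^2w_e\eps_e^{-2}F_e(\Gamma).
\end{align*}
Using \eqref{eq:frame} and \eqref{eq:F}, we obtain
\begin{equation}\label{eq:lin}
\E\|A^\top g\|^2\le Kp(\bar\eps^2+p^{-11})\le c_0^2+p^{-9}.
\end{equation}

\paragraph{Step 4: the oscillations cannot be pooled.}
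The pair $(\Gamma,\Gamma')$ is independent of the covariates and jointly Gaussian, with correlation $1/2$ in each coordinate. Thus $\Gamma-\Gamma'$ and $(\Gamma+\Gamma')/\sqrt3$ are independent standard Gaussians.

Fix the pair, and write $g_e'$ for $g_e$ evaluated at $\Gamma'$. The product formula for cosines gives
\[
\E\{\cos(\phi+\omega^\top V)\cos(\phi+\omega'^\top V)\}\le\tfrac12\exp(-\|\omega-\omega'\|^2/2)+\tfrac12\exp(-\|\omega+\omega'\|^2/2).
\]
Combine this with \eqref{eq:mom}, the bound $|g_eg_e'|\le s^2I_e$, and $\exp(x)\le1+x+x^2\exp|x|$. The result is
\[
n_e\log\E_X\exp(g_eg_e')\le pw_e\{F_e(\Gamma-\Gamma')+F_e(\Gamma+\Gamma')+C\bar\eps^2\}.
\]
Patients are independent, and $F_e(\sqrt3\,\Gamma)\le F_e(\Gamma)$. Therefore
\[
\E\exp\langle g(\Gamma),g(\Gamma')\rangle\le\exp(CpK\bar\eps^2)\Bigl[\E\prod_e\exp\{pF_e(\Gamma)\}^{w_e}\Bigr]^2.
\]

The factors for different trials are dependent. We separate them with the Gaussian form of the geometric Brascamp--Lieb inequality \citep{ball,barthe}. It states that if orthogonal projections $\Pi_i$ and weights $c_i>0$ satisfy $\sum_ic_i\Pi_i=I$, then for a standard Gaussian $\Gamma$ and nonnegative measurable $f_i$,
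\[
\E\prod_if_i(\Pi_i\Gamma)^{c_i}\le\prod_i\{\E f_i(\Pi_i\Gamma)\}^{c_i}.
\]
By \eqref{eq:frame}, it applies to the projections $\Gamma\mapsto v_ev_e^\top\Gamma$ with weights $w_e$. With \eqref{eq:F}, it yields
\[
\E\exp\langle g(\Gamma),g(\Gamma')\rangle\le\exp(Cc_0^2)(1+p^{-10})^{2K}\le\exp(Cc_0^2+p^{-9}).
\]
Since $p\ge6$, this bound, \eqref{eq:tv} and \eqref{eq:lin} give $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$ for small $c_0$.

\paragraph{Step 5: conclusion.}
The data laws under the two priors are within $1/2$ in total variation. Their values of $u_{kl}$ are at least $\theta$ apart, by \eqref{eq:theta}. Given any $\widehat d$, choose hypothesis $0$ if $\mathcal R_u(\widehat d)<c\theta^2/2$ for some direction $u$ possible under prior $0$, with $c$ as in \eqref{eq:sep}. Otherwise choose hypothesis $1$. By \eqref{eq:sep}, either kind of error forces regret at least $c\theta^2/2$. The two error probabilities sum to at least $1/2$. Hence $\mathcal M_{kl}\ge c\theta^2/8$. The theorem follows because $\rho^2$ is a constant multiple of $(\log p)^{-3}$.\qed

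\subsection*{B.4 Proofs of Theorem~\ref{thm:three} and Corollary~\ref{cor:ex}}
\begin{proof}[Proof of Theorem~\ref{thm:three}]
Every linear rule has regret at most $4\Lambda$. This proves the upper bound when $\Psi=1$, and in particular when $n_{13}=0$. If $n_{13}\ge n$, apply Lemma~\ref{lem:erm} to the direct trial with $\mathcal U=\R^p$.

Otherwise, let $\mathcal U$ be the span of $\widehat u_{12}$ and $\widehat u_{23}$. By (C4), $u_{13}$ is a combination of $u_{12}$ and $u_{23}$ with coefficients in $[0,\Lambda^2]$. With probability at least $1-2N^{-5}$, $\mathcal U$ therefore contains a unit vector within $C(p\log N/n)^{1/3}$ of $u_{13}$. Condition on these two trials and apply Lemma~\ref{lem:erm} to the third, with $j\le2$. Condition (C2) gives the upper bound.

For the lower bound, use the Gaussian setting of Section B.3. Start from $\beta_m=(\iota_m,0)$ and $\tau_e(x)=\psi(u_e^\top x)$. If a trial's direction moves from $u$ to $v$, with $\|v-u\|\le\theta\le1/2$, write $t=u^\top X$ and $y=v^\top X$. Take as its new effect the point nearest to $\psi(t)$ between $\psi(y)/2$ and $2\psi(y)$.

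The effect changes by at most $|y-t|$, and only if $|y-t|>|t|/2$. Also, $|y-t|\le|t|/8+\theta|\xi|$ for a standard normal $\xi$ independent of $t$. A change thus requires $|t|\le3\theta|\xi|$ and has size at most $2\theta|\xi|$. So the Kullback--Leibler divergence is at most $C\theta^3$ per patient.

First replace $\beta_3$ by $\beta_2+(1+\theta)(\beta_3-\beta_2)$. Only $u_{13}$ changes, by an amount of order $\theta$. Take $\theta=c(1+n_{13})^{-1/3}$. Le Cam's two-point bound and \eqref{eq:sep} give $\mathcal M_{13}\ge c(1+n_{13})^{-2/3}$.

Next assume, by symmetry, that $n_{12}=n$. Replace $\beta_1$ by $(\iota_1,\theta\zeta)$, where $\zeta$ ranges over a $1/2$-separated set of at least $\max\{4,\exp(cp)\}$ unit vectors in $\R^{p-3}$. The resulting values of $u_{13}$ are $c\theta$-separated. Each divergence from the starting model is at most $C(n+n_{13})\theta^3$. Take $\theta=c\min[1,\{p/(n+n_{13})\}^{1/3}]$. Fano's inequality \citep{tsybakov} and \eqref{eq:sep} give $\mathcal M_{13}\ge c\theta^2$. All these configurations satisfy (C4), and the two bounds together prove the result.
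\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In both designs, every edge has an endpoint of degree two, so $w\ge1/2$. Put $\eps=(p/n)^{1/3}$. In (a), every pair lies on a four-cycle. So $\eps\le\Omega_{kl}\le8\eps$ by \eqref{eq:dist} and \eqref{eq:cycle}.

In (b), $f$ sends $x$ along the shorter arc and $1-x$ along the other, and each $f^m$ is forced. On every edge,
\[
\sum_{m\ne k,l}(f_e^m-f_e)^2=(\ell-1)x^2+(K-\ell-1)(1-x)^2\ge(\ell-1)/2.
\]
This gives $\Omega_{kl}\ge K\eps\sqrt\ell/2$, and $x=1$ gives $\Omega_{kl}\le K\eps\sqrt\ell$. Both claims now follow from Theorem~\ref{thm:low}.
\end{proof}

\end{document}
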